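\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Trelax}{T_{\mathrm{relax}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{Rapid Mixing via Percolation for Random Independent Sets\\ on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Glauber dynamics for the hard-core model with fugacity $\lambda$ on graphs of unbounded degree. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda (2023) proved an optimal relaxation time on every tree in the unweighted case $\lambda=1$. For planar graphs, where exact counting is \#P-hard, Guo and Zhang (2026) proved rapid mixing when $\lambda\le 1/1443$.

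We show that for every fixed graph $H$ there is a constant $\lambda_H>1$ such that the Glauber dynamics mixes in polynomial time on all $H$-minor-free graphs for every fixed $\lambda\le\lambda_H$. The polynomial depends on $H$ but not on the maximum degree. Hence the number of independent sets has an FPRAS in every proper minor-closed class. The proof has two main parts. First, site percolation with fixed $p<1/2$ on an $H$-minor-free graph leaves a graph of logarithmic treedepth with high probability. Second, the disagreements between two independent samples are controlled by such a percolation even slightly beyond $\lambda=1$, the point where the classical comparison reaches $p=1/2$.
\end{abstract}

\section{Introduction}

This paper asks on which graphs of unbounded degree a uniformly random independent set can be generated by local updates. Given a graph $G=(V,E)$ on $n$ vertices and a fugacity $\lambda>0$, the hard-core model is the distribution $\mu(I)=\lambda^{|I|}/Z$ on the set $\Omega$ of independent sets of $G$. At $\lambda=1$ it is uniform, and the partition function $Z$ is the number of independent sets.

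A step of the Glauber dynamics picks a uniformly random vertex $v$. With probability $1/(1+\lambda)$ it makes $v$ unoccupied. Otherwise it makes $v$ occupied, provided no neighbor is occupied. The relaxation time $\Trelax$ is the inverse of the spectral gap. The mixing time $\Tmix$ is the time needed to come within total variation distance $1/(2e)$ of $\mu$ from every initial state.

On graphs of maximum degree $\Delta$, approximating $Z$ is tractable below the uniqueness threshold $\lambda_c(\Delta)\approx e/\Delta$ and NP-hard above it \cite{Weitz,Sly,SS}. The case $\lambda=1$ is already hard for $\Delta=6$ \cite{Sly}, so sparsity alone does not suffice. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV} showed that on trees the degree is irrelevant: $\Trelax=O(n)$ for $\lambda\le1.3$. We show that polynomial mixing on an interval of fugacities extending past $1$ holds under any excluded minor.

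\begin{theorem}\label{thm:main}
For every graph $H$ there are constants $\lambda_H>1$ and $C$ such that, for every $n$-vertex $H$-minor-free graph and every $0<\lambda\le\lambda_H$, the Glauber dynamics satisfies
\[
\Trelax\le(2n)^C\qquad\text{and}\qquad \Tmix\le(2n)^C\log(2+1/\lambda).
\]
\end{theorem}

Counting independent sets exactly is \#P-hard for planar graphs \cite{Vadhan}. The theorem determines which minor-closed classes allow a fully polynomial randomized approximation scheme (FPRAS).

\begin{corollary}\label{cor:fpras}
In every minor-closed class other than the class of all graphs, there is an FPRAS for the number of independent sets.
\end{corollary}

The following results were known. On trees, Chen, Yang, Yin and Zhang \cite{CYYZ} extended the optimal relaxation time to $\lambda<e^2$. Eppstein and Frishberg \cite{EF} proved polynomial mixing at every fixed $\lambda$ for graphs of bounded treewidth, which covers the case of planar $H$. In these classes $Z$ can also be computed by dynamic programming. For planar graphs $G$, Hayes \cite{Hayes} proved rapid mixing when $\lambda=O(1/\sqrt\Delta)$. The closest work is that of Guo and Zhang \cite{GZ}, who proved $\Trelax=O(n)$ on all planar graphs for $\lambda\le1/1443$. Their constant comes from the star chromatic number, so it would deteriorate as $H$ grows.

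In the other direction, Goldberg, Jerrum and McQuillan \cite{GJM} proved NP-hardness of approximation on planar graphs for $\lambda>312$. Thus, unless $\mathrm{NP}=\mathrm{RP}$, some bound on $\lambda$ is needed for every nonplanar $H$. We do not locate the true threshold. The margin $\lambda_H-1$ given by the proof is very small and depends on $H$, and the exponent $C$ is large.

The proof exchanges two independent samples $I,J$ by sweeping through $I\triangle J$. This is the canonical path method of Jerrum and Sinclair \cite{JS}, which Dyer, Greenhill and M\"uller \cite{DGM} combined with path decompositions. Galanis and \v{S}tefankovi\v{c} \cite{GS} recently derived weak Poincar\'e inequalities from the disagreements of typical samples, and we also route only typical pairs. In our setting the components of $I\triangle J$ can have linear size, even on a tree. What makes them manageable is their small treedepth, defined in Section~\ref{sec:prelim}.

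\begin{theorem}\label{thm:perc}
For every graph $H$ and every $p<1/2$ there is a constant $C$ with the following property. Retain each vertex of an $n$-vertex $H$-minor-free graph independently with probability $p$. With probability at least $1-1/(16n)$, the retained graph has treedepth at most $C\log(2n)$.
\end{theorem}

The triangular lattice shows that $1/2$ cannot be increased. For related results on infinite planar graphs, see Peled \cite{Peled} and Glazman, Harel and Zelesko \cite{GHZ}.

Two further obstacles remain. A sweep must temporarily empty $O(\log n)$ vertices, and naming them would cost a factor $n^{O(\log n)}$ in congestion. We instead hide them in a sparse random set, which costs a constant per vertex but requires room below $p=1/2$. The classical disagreement percolation bound of van den Berg and Steif \cite{vdBS} gives $p=\lambda/(1+\lambda)$, which leaves no room once $\lambda\ge1$. On general graphs this bound cannot be improved, as $K_{n,n}$ shows. We prove a strict improvement on minor-free graphs, outside a set of vertices on which none is needed.

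Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:cond} derives Theorem~\ref{thm:main} from the two main parts. Section~\ref{sec:dom} proves the improved comparison, and Sections~\ref{sec:plane} and~\ref{sec:minor} prove Theorem~\ref{thm:perc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Definitions}

We assume $\lambda\le2$ throughout. For $S\subseteq\Omega$, let $\partial S$ be the set of $I$ such that, for some $v\in I$, exactly one of $I$ and $I-v$ lies in $S$. The stationary flow out of $S$ is at least $\mu(\partial S)/(3n)$. The transition matrix is an average of projections, so its eigenvalues are nonnegative. Cheeger's inequality \cite{LP} therefore gives
\begin{equation}\label{eq:cheeger}
\mu(\partial S)\ge\varphi\,\mu(S)\ \text{ whenever }\mu(S)\le\tfrac12
\quad\Longrightarrow\quad \Trelax\le18n^2/\varphi^2 .
\end{equation}
We also use $\Tmix\le\lceil\Trelax\log(2e/\min_I\mu(I))\rceil$.

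\subsection{Elimination Forests}

An \emph{elimination forest} of a graph $F$ is a rooted forest on $V(F)$ in which one end of every edge of $F$ is an ancestor of the other. Roots have depth $1$. The \emph{treedepth} $\td(F)$ is the least possible maximum depth.

We need a weighted version. Let $w$ be positive vertex weights of total at most $1$. The \emph{excess} $\ex_K(F)$ is the least $x\ge0$ for which $F$ has an elimination forest with
\[
\mathrm{depth}(v)\le x+K\log(1/w(v))\qquad\text{for all }v .
\]
The excess is the maximum of the excesses of the components, and it does not increase when we pass to a subgraph. Adding a vertex increases it by at most $1$, since that vertex can be put on top.

\subsection{Structure of Minor-Free Graphs}

A graph is \emph{$h$-almost embeddable} if, after deleting at most $h$ \emph{apex} vertices, it is the union of a graph $G_0$ drawn on a closed surface of Euler genus at most $h$ and at most $h$ pairwise disjoint \emph{vortices}. Each vortex has its own closed disc on the surface, and these discs are disjoint. The disc meets the drawing exactly in vertices $x_1,\dots,x_m$, which lie in this order on its boundary. These \emph{society} vertices are the vertices that the vortex shares with $G_0$. The vortex has a path decomposition with bags $B_1,\dots,B_m$, where $x_i\in B_i$ and $|B_i|\le h$.

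In a tree decomposition, the intersection of two adjacent bags is an \emph{adhesion set}. The \emph{torso} of a node is the graph induced on its bag, with each of its adhesion sets made into a clique.

\begin{theorem}[Robertson and Seymour \cite{RS}]\label{thm:RS}
For every $H$ there is $h\ge1$ such that every $H$-minor-free graph has a tree decomposition whose torsos are $h$-almost embeddable and whose adhesion sets have size at most $h$.
\end{theorem}

Fix such a decomposition and root it. Write $G_t$ for the torso of node $t$ without its apex vertices. The \emph{home} of a vertex $v$ is the highest node $t$ whose bag contains it. We call $v$ \emph{ordinary} if, in the torso of its home, it is not an apex and lies in no vortex.

\subsection{Inequalities for Product Measures}

We use three classical inequalities. Harris's inequality \cite{Harris} says that decreasing events are positively correlated. The BK inequality \cite{BK} says that $\Pr(A\circ B)\le\Pr(A)\Pr(B)$ for decreasing events, where $A\circ B$ means that $A$ and $B$ are certified by disjoint sets of coordinates. Reimer's main lemma \cite{Reimer} says that for all $A,B\subseteq\{0,1\}^m$,
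\begin{equation}\label{eq:reimer}
|A\circ B|\le|A\cap B^{\mathrm{flip}}|,
\end{equation}
where $B^{\mathrm{flip}}$ is the image of $B$ under flipping every coordinate.

The next lemma is proved by Talagrand's induction \cite{Tal}. Write $\Pr_p$ for the Bernoulli$(p)$ product measure.

\begin{lemma}\label{lem:slack}
Let $0<p<p'<1$ and let $\mathcal D\ne\emptyset$ be a decreasing event. Let $d(\omega)$ be the least number of elements whose removal puts $\omega$ in $\mathcal D$. Then $\E_p[(p'/p)^{d(\omega)}]\le1/\Pr_{p'}(\mathcal D)$.
\end{lemma}

\begin{proof}
We induct on the dimension. Let the sections $\mathcal D_0\supseteq\mathcal D_1$ along the last coordinate have $\Pr_{p'}$-measures $m$ and $xm$. If the last coordinate is $1$, we may either keep it or remove it. So the expectation is at most
\[
\frac{1-p+p\min\{1/x,\,p'/p\}}{m}\le\frac{1+p'(1-x)}{m}\le\frac1{m(1-p'(1-x))}=\frac1{\Pr_{p'}(\mathcal D)}.\qedhere
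\]
\end{proof}

We also need a one-sided form of reverse hypercontractivity (compare \cite{MORSS}). Put $\|f\|=(\E\sqrt f)^2$.

\begin{lemma}\label{lem:rev}
Let $q\le1/5$. Let $(\kappa_i,\omega_i)$ be independent pairs of bits with $\Pr(\kappa_i=1)=q$, $\Pr(\omega_i=1)=1/2$ and $\kappa_i\omega_i=0$. If $f,g\ge0$ and $f$ is decreasing, then $\E[f(\omega)g(\kappa)]\ge\|f\|\,\|g\|$.
\end{lemma}

\begin{proof}
Taking the norm over some of the coordinates preserves monotonicity, so by induction it suffices to treat one coordinate. If $g(1)\ge g(0)$, then $f(\omega)$ and $g(\kappa)$ are positively correlated and the claim follows. Otherwise we may assume $f(0)=g(0)=1$, $f(1)=(1-\alpha)^2$ and $g(1)=(1-\beta)^2$, with $\alpha,\beta\in[0,1]$. The difference of the two sides is
\[
1-\alpha+\tfrac{\alpha^2}2-q(2\beta-\beta^2)-(1-\tfrac\alpha2)^2(1-q\beta)^2\ \ge\ \tfrac{\alpha^2}4-2q\alpha\beta+q(1-q)\beta^2 .
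\]
This is nonnegative because $q(1-q)\ge4q^2$.
\end{proof}

\section{Conductance from Shallow Disagreements}\label{sec:cond}

Let $(I,J)\sim\nu=\mu\otimes\mu$. Each vertex has one of four \emph{states}: empty, type $I$ (in $I\setminus J$), type $J$ (in $J\setminus I$), or double. Put $D=I\triangle J$. The components of $G[D]$ are \emph{clusters}. All outside neighbors of a cluster are empty, so exchanging the two types on a cluster preserves $\nu$. A vertex forming a cluster by itself is \emph{isolated}. Obtain $D^\flat$ from $D$ by discarding each isolated vertex independently with probability $1/4$.

The two main parts of the proof are the following. In both, $G$ has a decomposition as in Theorem~\ref{thm:RS}.

\begin{proposition}\label{prop:dom}
There are $\lambda_h\in(1,2]$ and $p_1<1/2$, depending only on $h$, such that for $\lambda\le\lambda_h$ the set of ordinary vertices in $D^\flat$ is stochastically dominated by a Bernoulli$(p_1)$ set.
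\end{proposition}

\begin{proposition}\label{prop:perc}
Let $p<1/2$. Let $\omega$ contain each ordinary vertex independently with probability $p$, and all other vertices. Then $\Pr(\td(G[\omega])>C\log(2n))\le1/(16n)$ for some $C=C(h,p)$.
\end{proposition}

Proposition~\ref{prop:perc} implies Theorem~\ref{thm:perc}. Two lemmas convert these statements into mixing.

\begin{lemma}\label{lem:swap}
Let $\xi\subseteq V$ be an independent Bernoulli$(\varepsilon)$ set, and put $U=D^\flat\cup\xi$. If $\Pr(\td(G[U])>k)\le1/16$, then every $S$ with $\mu(S)\in[1/6,1/2]$ satisfies $\mu(\partial S)\ge c\,n^{-3}(1+4/\varepsilon)^{-k}$, where $c>0$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\varphi\le1/3$. Suppose that, for the hard-core model on every induced subgraph of $G$, every set $S$ of measure in $[1/6,1/2]$ has $\partial S$ of measure at least $\varphi$. Then $\mu(\partial S)\ge\varphi\,\mu(S)/(2n)$ for every $S\subseteq\Omega$ with $\mu(S)\le1/2$.
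\end{lemma}

We first deduce the main results and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:fpras}]
Take $\lambda_H=\lambda_h$, and choose $\varepsilon>0$ with $p_1+\varepsilon<1/2$. By the two propositions, Lemma~\ref{lem:swap} applies with $k=O_H(\log(2n))$ to every induced subgraph of $G$, since these are all $H$-minor-free. Lemma~\ref{lem:local} and \eqref{eq:cheeger} bound $\Trelax$. The bound on $\Tmix$ follows from $\min_I\mu(I)\ge(\min\{1,\lambda\}/3)^n$. The corollary follows by the reduction from counting to sampling \cite{JVV}, which only deletes vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Write $X=(I,J)$, and let $\mathcal G$ be the event $\td(G[U])\le k$. For each set $U$ with this property, fix an elimination forest of depth at most $k$ and a depth-first traversal of it, padded to last $2n$ steps. At time $t$, let $B_t(U)$ be the stack and $L_t(U)$ the set of finished vertices. No edge joins a finished vertex to an unvisited vertex of $U$.

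Obtain $X_t$ from $X$ by exchanging types on $D\cap L_t$ and emptying $D\cap B_t$. This is a pair of independent sets, because every vertex of $D\setminus U$ is isolated. Obtain $Y_t$ from $X_t$ by giving each isolated vertex of $X_t$ a fresh uniformly random type. We claim that for every pair $x$,
\begin{equation}\label{eq:density}
\Pr(\mathcal G,\ Y_t=x)\le M\nu(x),\qquad M=(1+4/\varepsilon)^k .
\end{equation}

Fix $x$, $U$ and $B=D\cap B_t(U)$. Let $A$ be the set of isolated vertices of $x$, and let $N\subseteq A$ consist of those with a neighbor in $B$. The types of $B$ in $X$ force the types of $N$. They therefore determine $X$ up to the types of $A\setminus N$. So there are at most $2^{|B|+|A|-|N|}$ candidates for $X$, each of measure $\lambda^{|B|}\nu(x)$. The fresh types agree with $x$ with probability $2^{-|A|}$.

Given a pair, the vertices belong to $U$ independently. The probability is $1$ for a non-isolated vertex of $D$, at least $3/4$ for an isolated one, and $\varepsilon$ for any other vertex. Only the vertices of $B\cup N$ have a different status in $X$ and $x$, and they lie in $U$. Hence $\Pr(U\mid X)\le\varepsilon^{-|B|}(4/3)^{|N|}\Pr(U\mid x)$. As $\lambda\le2$ and $(2/3)^{|N|}\le1$,
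\[
\Pr(\mathcal G,\ Y_t=x)\le\nu(x)\sum_U\Pr(U\mid x)\sum_{B\subseteq B_t(U)}(4/\varepsilon)^{|B|}\le M\nu(x).
\]

We now join $Y_t$ to $Y_{t+1}$ by single-site moves. Suppose $X_{t+1}$ arises from $X_t$ by emptying at most one vertex; otherwise exchange the roles of $t$ and $t+1$. Empty that vertex in $Y_t$. This multiplies the bound \eqref{eq:density} by at most $1+4n$. Then go through $V$ in a fixed order. If the current vertex is isolated, empty it and refill it with its type in $Y_{t+1}$. Each such replacement is a $\nu$-preserving kernel, so it preserves the bound. The state halfway through a replacement loses a further factor of at most $5$. In the same way we join $X$ to $Y_0$, and $(J,I)$ to $Y_{2n}$.

On $\mathcal G$ this gives a path from $(I,J)$ to $(J,I)$ with $O(n^2)$ states, each having law at most $O(nM)\,\nu$. If $I\in S$ and $J\notin S$, then some state has its first coordinate in $\partial S$. Thus $5/36-1/16\le O(n^3M)\,\mu(\partial S)$.
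\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We localize by pinning, in the spirit of \cite{CE}. We may assume $\mu(S)<1/2$. Reveal the vertices of $I\sim\mu$ in a fixed order, and stop when the conditional probability of $S$ first reaches $1/2$. The cylinders at which we stop cover $S$. Consider one such cylinder $Q$, its predecessor $Q^-$, and the last revealed vertex $v$. We show that
\begin{equation}\label{eq:local}
\mu(\partial S\cap Q^-)\ge\varphi\,\mu(Q)/2 .
\end{equation}
Conditioning on a cylinder gives the hard-core model on an induced subgraph. Pinning one more vertex to be unoccupied multiplies any probability by at most $3$.

If $v$ is unoccupied in $Q$, then $\mu(S\mid Q^-)\in[1/6,1/2)$, and \eqref{eq:local} follows from the hypothesis. Otherwise let $Q'=\{I-v:I\in Q\}$, so that $\mu(Q')\ge\mu(Q)/2$. If $\mu(S\mid Q')<1/6$, then $\mu(\partial S\mid Q)\ge1/3$. If not, pass from $Q^-$ to $Q'$ by pinning $v$ and its neighbors to be unoccupied, one at a time. In the first cylinder of this sequence where $S$ has probability at least $1/6$, it has probability less than $1/2$. This cylinder contains $Q'$, so the hypothesis again gives \eqref{eq:local}.

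Distinct stopping cylinders have distinct predecessors, and each $I$ lies in at most $n$ predecessors. Summing \eqref{eq:local} proves the lemma.
\end{proof}

\section{Disagreement Percolation Beyond Fugacity One}\label{sec:dom}

In this section we prove Proposition~\ref{prop:dom}. A double vertex is not in $D$. We show that a vertex which often lies in $D$ is also often double. The argument exchanges types on its cluster, and so it needs the cluster to avoid the vertices on which we have conditioned. The next lemma provides a suitable order.

\begin{lemma}\label{lem:order}
There are $c_0=c_0(h)\in(0,1)$ and an order on the ordinary vertices such that the following holds for each ordinary $v$. Open the later ordinary vertices with probability $1/2$ and all other vertices with probability $2/3$, independently. With probability at least $c_0$, the graph $G-v$ has no open path from a neighbor of $v$ to an earlier ordinary vertex.
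\end{lemma}

Here an open path has all its vertices open, including its ends. We prove the lemma at the end of the section.

Put $a=2^{-14}c_0^4$ and $q=3a/4$. Since $(1-q)/(2-a)<1/2$, we can choose $\lambda_h>1$ such that
\[
z_0=\frac{\lambda_h}{1-a}\le2,\qquad p_0=\frac{z_0}{1+z_0},\qquad p_1=(1-q)p_0<\frac12 .
\]
Given $(I,J)$, independently \emph{mark} each empty ordinary vertex with probability $a$ and each double ordinary vertex with probability $1/4$. The \emph{record} of a vertex says whether it is marked and, if it is, gives its state.

Condition on the records of any set of ordinary vertices. Delete the marked ones, together with the neighbors of the marked doubles. On the remaining graph, the law of the pair is proportional to a product of vertex weights. The weights of the four states at $u$ are $1,\ z_u,\ z_u,\ z_u^2-\delta_u$, where
\begin{equation}\label{eq:weights}
\lambda\le z_u\le z_0,\qquad 0\le\delta_u\le\lambda^2/3,\qquad z_u^2-\delta_u\ge3\lambda^2/4 .
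\end{equation}
Indeed, a vertex known to be unmarked has $z_u=\lambda/(1-a)$ and double weight $3\lambda^2/(4(1-a))$. Every other vertex has $z_u=\lambda$ and $\delta_u=0$. In any such model we have:
\begin{itemize}
\item[(E)] Given the states of any set of vertices, an unrevealed neighbor of a revealed vertex of $D$ is either empty or of the opposite type. The latter has probability at most $p_0\le2/3$.
\end{itemize}

\begin{lemma}\label{lem:marks}
Given the records of all earlier vertices, each ordinary vertex is marked with probability at least $q$.
\end{lemma}

\begin{lemma}\label{lem:iso}
In any model with weights as in \eqref{eq:weights}, the set $D^\flat$ is dominated by a Bernoulli$(p_0)$ set.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
By Lemma~\ref{lem:marks}, the marked set dominates a Bernoulli$(q)$ set of ordinary vertices. By Lemma~\ref{lem:iso}, given all records, $D^\flat$ is dominated by a Bernoulli$(p_0)$ set of unmarked vertices. Together these give the density $(1-q)p_0$.
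\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
We use downward induction along the order. Fix $v$. All probabilities are conditional on the records of the earlier vertices. If $\Pr(v\in D)\le1/4$, then $v$ is marked with probability at least $3a/4$. So assume, using the symmetry between the types, that $v$ has type $I$ with probability at least $1/8$.

Let $\mathcal A$ be the event that $v$ has type $I$ and its cluster contains no earlier vertex. By induction, we can construct a Bernoulli$(q)$ set $\kappa$ of later vertices, all of them marked, from the later records and independent randomness. Put $g(\kappa)=\Pr(v\text{ has type }I\mid\kappa)$.

Condition on $\kappa$, on all records, and on $v$ having type $I$. By (E), the cluster of $v$ is dominated by its cluster in the following percolation. Vertices of $\kappa$ are closed. The other later vertices are open with probability $1/(2(1-q))\ge p_0$. All remaining vertices are open with probability $2/3$.

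Let $\omega$ be the set of open later vertices. Let $f(\omega)$ be the conditional probability that no open path leads from a neighbor of $v$ to an earlier vertex. The pair $(\kappa,\omega)$ has the law in Lemma~\ref{lem:rev}, the function $f$ is decreasing, and $\E f\ge c_0$ by Lemma~\ref{lem:order}. Since $f$ and $g$ take values in $[0,1]$,
\[
\Pr(\mathcal A)\ge\E[f(\omega)g(\kappa)]\ge(\E f)^2(\E g)^2\ge c_0^2/64 .
\]

Now ignore the later records, and let $\sigma$ denote the states of the earlier vertices. Given $\sigma$, the sets $I$ and $J$ are independent. On $\mathcal A$, exchanging types on the cluster of $v$ leaves $\sigma$ unchanged. So both $\Pr(v\in I\mid\sigma)$ and $\Pr(v\in J\mid\sigma)$ are at least $\Pr(\mathcal A\mid\sigma)$. By Jensen's inequality, $v$ is double with probability at least $\Pr(\mathcal A)^2\ge2^{-12}c_0^4$. It is therefore marked with probability at least $a\ge q$.
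\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
We reveal the configuration one cluster at a time and \emph{count} a superset of $D^\flat$. It suffices that each vertex is counted with conditional probability at most $p_0$.

Take any vertex $v$, with neighbors $u_1,\dots,u_d$, and write $z=z_v$ and $\delta=\delta_v$. Classify the configurations without $v$ as follows. Let $\alpha$ be the total weight of those in which all $u_i$ are empty. Let $\beta_i$ be the weight of those in which no $u_j$ is in $I$, and $u_i$ is the first in $J$. Put $\beta=\sum_i\beta_i$. Their mirror images under exchanging $I$ and $J$ also have weight $\beta$. Let $\gamma$ be the weight of all the others. The total weight of the model is
\[
W=\alpha\big((1+z)^2-\delta\big)+2\beta(1+z)+\gamma .
\]

If $\gamma\ge\alpha\lambda^2/3$, count $v$ when $v\in D$, and put $\alpha'=\alpha$. Otherwise count $v$ when $v\in D^\flat$, and put $\alpha'=3\alpha/4$. In both cases $4z(\alpha-\alpha')+\gamma\ge\alpha\delta$. Using $(1+z)^2\ge4z$, we get $W\ge4z\alpha'+2\beta(1+z)$. So $v$ is counted with probability
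\[
\frac{2z(\alpha'+\beta)}{W}\le\max\Big\{\frac12,\frac z{1+z}\Big\}\le p_0 .
\]

Suppose $v$ is counted. Reveal its type, say $I$, and then reveal $u_1,u_2,\dots$ until one is occupied. At its turn, $u_i$ is occupied with probability $\beta_i/(\alpha'+\sum_{j\ge i}\beta_j)$. Let $\alpha_i$ be the part of $\alpha$ in which $u_i$ has no neighbor in $J$. Removing $u_i$ from $J$ shows that $\beta_i\le z_0(\alpha_i+\sum_{j>i}\beta_j)$. Hence the probability is at most $p_0$, provided $\alpha_i\le\alpha'$.

This is clear if $\alpha_i\le3\alpha/4$. If $\alpha_i>3\alpha/4$, then by symmetry $u_i$ has no occupied neighbor in at least half of $\alpha$. Making $u_i$ double shows that $\gamma\ge3\alpha\lambda^2/8$, so $\alpha'=\alpha\ge\alpha_i$.

Once an occupied neighbor has been found, the discarding coin of $v$ is irrelevant. We explore the rest of the cluster using (E), counting all its vertices. If instead $v$ is not counted, reveal its state; either $v$ is empty or all its neighbors are. In every case, what remains is a model of the same form on a smaller graph, and we continue by induction.
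\end{proof}

It remains to construct the order. We produce arms of alternating colors by the square-root trick, as in \cite{GHZ}, and count them with Euler's formula.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Fix a node $t$. Let $X$ be the set of vertices of $G_t$ outside the vortices, and let $\emptyset\ne S\subseteq X$. Open the vertices of $X$ with probability $1/2$ and the vortex vertices with probability $2/3$. For $v\in S$ and a set $N$ of its neighbors, let $\pi_v(N)$ be the probability that $G_t-v$ has no open path from $N$ to $S-v$. Put $\delta=9^{-h}/400$ and $c_1=(\delta/3)^{40}$. We claim that $\pi_v(N(v))\ge c_1$ for some $v\in S$.

Suppose not. Then $|S|>h$, since otherwise it suffices to close $S-v$. Harris's inequality gives $\pi_v(N\cup N')\ge\pi_v(N)\pi_v(N')$, and a single neighbor has $\pi_v\ge1/3$. Going around $v$ on the surface, we can therefore greedily form $40$ consecutive blocks of neighbors, each with $\pi_v\le\delta$. Call $v$ \emph{good} if it is open and the following hold in $G_t-v$.
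\begin{itemize}
\item From each odd block there is a path through closed vertices of $X$ that ends at a closed vertex of $S$ or at a society vertex.
\item From each even block, after deleting any two vortex bags, there is a path to $S-v$ whose vertices in $X$ are open.
\end{itemize}
An odd block fails with probability at most $\delta$, by the symmetry between open and closed in $X$. An even block fails with probability at most $9^h\delta$. Indeed, given the states on $X$, two specified bags are entirely closed with probability at least $9^{-h}$. So $v$ is good with probability at least $0.45$. Fix a configuration with at least $0.45|S|$ good vertices.

Put a \emph{center} in each vortex disc and join it to the society vertices of that disc. Extend these stars to a forest, rooted at the centers and the closed vertices of $S$, that contains every closed vertex of $X$ joined to a star or a root through closed vertices of $X$. For each good $v$ and each odd block, keep one edge from $v$ to a vertex of the block that lies in the forest. Contract each tree to its root. We obtain at least $9|S|$ internally disjoint arcs on a surface with at most $|S|+h$ distinguished points, namely $S$ and the centers.

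By Euler's formula, at most $3(|S|+2h)<9|S|$ such arcs can be pairwise non-homotopic relative to these points. So two arcs from some good $v$ bound a disc with no distinguished point inside. Undo the contraction. We obtain a cycle through $v$ that bounds a disc with no open vertex of $S$ inside. Its other vertices are closed vertices of $X$, at most two society vertices, and at most one center. Delete the bags of those society vertices. Then no path avoiding $v$, with its vertices in $X$ open, leads from inside the disc to outside, even through a vortex. But an even block of $v$ lies on the inner side. This contradicts the goodness of $v$ and proves the claim.

Given the states outside $S$, the event in the claim has probability $2^{-T}$, where $T$ is the number of vertices of $S-v$ that must be closed. If $S$ is opened with probability $2/3$ instead, the probability becomes $\E\,3^{-T}\ge c_1^2$.

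Order the ordinary vertices with home $t$ from last to first, by repeatedly applying the claim to the set of those not yet placed. Order different homes so that ancestors come first. For $v$ with home $t$, also close the apex vertices of $t$ and the adhesion set shared with its parent. By Harris's inequality this costs a factor of at most $9^h$. An open path in $G$ from a neighbor of $v$ to an earlier vertex then yields one in $G_t$, by replacing excursions into child subtrees with torso edges. So $c_0=9^{-h}c_1^2$ works.
\end{proof}

\section{Treedepth of Planar Percolation}\label{sec:plane}

Fix $p<1/2$ and put $\rho=p/(1-2p)$. A \emph{wired} vertex is always open. Every other vertex is \emph{random}, and is open independently with probability $p$. Let $\omega$ be the set of open vertices.

\begin{proposition}\label{prop:plane}
There is $K=K(p)$ such that, for every plane graph $G$ whose wired vertices lie on the outer face and for all weights $w$, we have $\Pr(\ex_K(G[\omega])>u)\le Ke^{-u/K}$ for all $u\ge0$.
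\end{proposition}

The proof uses two estimates for a graph of random vertices drawn in a closed disc. Such a graph may have edges with one or both ends at distinct points of the boundary circle. An edge is open if all the vertices on it are open.

A \emph{cell} is a component of the complement of the open vertices and edges. The event that a given region $F$ is a cell depends only on the vertices in $\overline F$. A curve is \emph{free} if, apart from its ends, it meets the drawing only in closed vertices. Any curve in a cell can be deformed into a free one. We use planar duality in the following form: for four consecutive arcs covering the circle, either an open path joins the first to the third, or a free curve joins the second to the fourth.

\begin{lemma}\label{lem:cross}
Let $L,B,R,T$ be consecutive arcs covering the circle. If there is an open path from $L$ to $R$, take the one closest to $B$, and let $\mathcal F$ be the set of cells bordering its edges on the side of $B$. Otherwise let $\mathcal F=\emptyset$. Then every cell in $\mathcal F$ meets $B$, and $\E|\mathcal F|\le1+\rho$. For $\mathcal F_0\ne\emptyset$, the event $\mathcal F=\mathcal F_0$ depends only on the vertices in the closures of the cells of $\mathcal F_0$.
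\end{lemma}

A \emph{link} of an open cycle $C$ is a vertex of $C$ that is joined to the circle by an open path otherwise disjoint from $C$.

\begin{lemma}\label{lem:cycle}
Let $o$ be an interior point off the drawing. Let $r$ be the number of links of the outermost open cycle around $o$, with $r=0$ if there is no such cycle. Then $\Pr(r\ge1)\le1/2$ and $\E r\le3+12\rho$.
\end{lemma}

We prove the proposition first and then return to the lemmas.

\subsection{Proof of Proposition~\ref{prop:plane}}

By H\"older's inequality there is $\eta=\eta(p)\in(0,1]$ such that every nonnegative integer variable $N$ with $\Pr(N\ge1)\le1/2$ and $\E N\le3+12\rho$ satisfies
\begin{equation}\label{eq:moment}
\E(2N)^\eta\le3/4 .
\end{equation}

\paragraph{Layers.}
Layer $1$ consists of the vertices on the outer face of $G[\omega]$. Layer $s$ consists of those on the outer face after layers $1,\dots,s-1$ are removed. An \emph{$s$-cycle} is a cycle of this remaining graph whose enclosed disc is maximal. Its vertices lie in layer $s$. Two $s$-cycles have disjoint interiors and share at most one vertex. Every open vertex of a later layer lies strictly inside an $s$-cycle.

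To \emph{expose layer $s$} is to reveal all vertices that are not strictly inside an $s$-cycle. This gives no information on the other vertices. For an $(s+1)$-cycle $C'$, let $r(C')$ be its number of links in the disc bounded by the surrounding $s$-cycle.

For a vertex $y$, let $C_1,C_2,\dots$ be the cycles of successive layers that strictly enclose it. Let $Y_y$ be the sum of $\log(2r(C_s))$ over $s=2,3,\dots$, stopping when $C_s$ does not exist or has no links. Lemma~\ref{lem:cycle}, applied in each $C_s$ to a point next to $y$, and \eqref{eq:moment} give
\begin{equation}\label{eq:Y}
\E e^{\eta Y_y}\le\sum_{k\ge0}(3/4)^k=4 .
\end{equation}
Let $\omega^\circ$ be the union of the components of $G[\omega]$ that meet layer $1$. If $y\in\omega^\circ$, then every $C_s$ with $s\ge2$ has a link.

\paragraph{Charges.}
Let $m(C)$ be the total weight $w$ strictly inside $C$. Put $\theta(C)=1$ for $1$-cycles. For an $(s+1)$-cycle $C'$ inside an $s$-cycle $C$, put $\theta(C')=\theta(C)/(2\max\{r(C'),1\})$.

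Give each vertex $v$ of layer $1$ the charge $w(v)$. Give each vertex $v$ of layer $s+1$ inside $C$ the charge $w(v)\theta(C)/2$. In addition, each $(s+1)$-cycle $C'$ gives the charge $m(C')\theta(C')$ to each of its links. The charges on a layer are known once that layer is exposed.

The charge on layer $s+1$ inside $C$ is at most $m(C)\theta(C)/2$. The same bound holds for $\sum_{C'}m(C')\theta(C')$. By induction, the total charge strictly inside $C$ is at most $m(C)\theta(C)$. Hence the total charge is at most $1$. Each $y\in\omega^\circ$ has charge at least $w(y)e^{-Y_y}/2$.

\paragraph{States.}
We build an elimination forest by a recursive procedure. Its state consists of a subgraph $\Gamma$ of $G$, an index $t$, the revealed vertices, and a list of \emph{generations}. A generation is a finite set of points called \emph{pins}. A pin is \emph{live} if it is not in the outer face of $\Gamma$, and a generation is live if it has a live pin. Let $j$ be the number of live generations.

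Vertices revealed to be closed are always deleted from $\Gamma$. Layers up to $t+1$ are exposed, and $\Gamma$ contains no vertex of a layer before $t$. Initially $\Gamma=G$ and $t=1$. Before each round we treat the components of $\Gamma$ separately. If a component has no vertex of layer $t$, we increase $t$, expose the next layer, and split into components again. Thus at the start of a round $\Gamma$ is connected and meets layer $t$.

\emph{At least half of the charge in $\Gamma$ then lies on layers $t$ and $t+1$.} To see this, suppose $\Gamma$ has a vertex strictly inside a $(t+1)$-cycle $C'$. Follow a path in $\Gamma$ from this vertex until it reaches layer $t$. Its last vertex on $C'$ is a link of $C'$, because any later excursion into another $(t+1)$-cycle can be rerouted along that cycle. The charge that $C'$ gives to this link is at least the total charge inside $C'$. This proves the assertion.

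We will check below that every revealed vertex of $\Gamma$, and every pin, is joined to infinity by a curve that meets $\Gamma$ only in at most $j+3$ revealed vertices. Run breadth-first search from the outer face in the incidence graph between revealed vertices and faces of $\Gamma$. This gives a tree $\mathcal T$, drawn on the sphere and rooted at infinity. It contains all revealed vertices of $\Gamma$ and a node in the face of each live pin. It meets $\Gamma$ nowhere else. Each path to its root contains at most $j+3$ vertices of $\Gamma$.

\paragraph{A round.}
The complement of a thin neighborhood of $\mathcal T$ is a disc whose vertices are the unrevealed vertices of $\Gamma$. Its boundary circle projects onto $\mathcal T$. Put $b=4/\eta$ and $j_0=12b$. We place a measure on $\mathcal T$ as follows.
\begin{itemize}
\item If $j<j_0$, use the charges of the vertices of $\Gamma$ in layers $t$ and $t+1$. This is a \emph{charge round}.
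\item If $j\ge j_0$, give each live generation mass $1$, divided equally among its live pins and placed at the nodes of their faces. This is a \emph{pin round}.
\end{itemize}
Lift each atom to a short interval of the circle that projects to it. Cut the circle into four arcs of equal mass. An open path between two opposite arcs cannot coexist with a closed path between the other two. Since $p<1/2$, we can label the arcs $L,B,R,T$ so that percolation on the unrevealed vertices joins $L$ to $R$ with probability at most $1/2$. There are two outcomes.

\emph{Failure.} There is an open path from $L$ to $R$. Reveal the closures of the cells in the set $\mathcal F$ of Lemma~\ref{lem:cross}. Create a generation with one pin in each of these cells.

\emph{Cut.} There is no such path. Obtain $\Gamma_L$ from $\Gamma$ by deleting the vertices in the projection of $L$ and on the path from this projection to the root. Define $\Gamma_R$ in the same way. A free curve joins $B$ to $T$. Let $Z$ consist of the vertices on the root paths of its two ends and on the two root paths just used. Then $|Z|\le4(j+3)$. By the Jordan curve theorem, each component of $\Gamma[\omega]-Z$ avoids the projection of $L$ or that of $R$. So it lies in $\Gamma_L$ or in $\Gamma_R$. We put $Z$ on top as a chain and recurse on $\Gamma_L$ and $\Gamma_R$. Below $Z$ we use, for each component, the restriction of one of the two resulting forests. A cut reveals no vertex.

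Each failure reveals a vertex and each cut deletes one, so the procedure ends.

We now check the bound $j+3$. A vertex of an exposed layer $s$ has a curve to infinity that meets $G$ only in revealed closed vertices and in one vertex from each of the layers $1,\dots,s$. At most two of these vertices are in $\Gamma$. A vertex revealed in a failure is joined within its cell to a pin. That cell meets $B$, so the pin is joined along the tree of that round to infinity or to a vertex revealed earlier. Concatenate these curves, and leave through the outer face at the first pin that is no longer live. The generations met are strictly decreasing. So the curve contains at most $j+1$ vertices revealed in failures and at most two others of $\Gamma$.

\paragraph{Progress.}
A cut in a charge round removes at least $1/8$ of the charge in $\Gamma$, in both branches.

For pin rounds let $\Psi=\sum\log(2k)$, summed over the live generations, where $k$ is the number of live pins of the generation. In either branch of a cut, the pins whose nodes lie in the deleted projection cease to be live. The fractions of pins lost by the generations therefore sum to at least $j/4$. Losing a fraction $\phi$ lowers the corresponding term by at least $\phi\log2$. So $\Psi$ drops by at least $j/6$.

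Only a failure can increase $\Psi$, and it does so by at most $\log(2|\mathcal F|)$. Let $\Lambda$ be the sum of $\log(2|\mathcal F|)$ over the failures along a branch. Then
\begin{equation}\label{eq:pins}
\sum_{\text{cuts in pin rounds}}j\le6\Lambda .
\end{equation}

\paragraph{The probability estimate.}
Fix a vertex $y$ and a word in the letters $\mathsf L,\mathsf R,\mathsf F$. Run the procedure along the component of $y$, as the word prescribes. At $\mathsf L$ or $\mathsf R$, pass to $\Gamma_L$ or $\Gamma_R$ \emph{without checking} whether an open path exists. At $\mathsf F$, perform a failure, or abort if there is no open path from $L$ to $R$. Also abort if $y$ is deleted before the last letter. Every actual branch of the procedure along the component of $y$ is such a run.

Until a run aborts, its history depends only on the vertices it has revealed. So the unrevealed vertices remain independent Bernoulli$(p)$. By Lemma~\ref{lem:cross} and \eqref{eq:moment},
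\[
\E\big[e^{\eta\Lambda};\ \text{no abort}\big]\le(3/4)^{\#\mathsf F}.
\]
Summed over all words that end in a cut and contain at most $\ell$ cuts, the right side is at most $\sum_{i\le\ell}8^i\le2\cdot8^\ell$. By Markov's inequality, with probability at least $1-2\cdot8^\ell e^{-4\ell}\ge1-e^{-\ell}$, all these runs that do not abort have $\Lambda\le b\ell$.

Take $\ell=\lceil(40/\eta)(u+\log(2/w(y)))\rceil$. By \eqref{eq:Y}, with probability at least $1-3w(y)e^{-u}$ we have both this bound on $\Lambda$ and $Y_y\le\ell/40$. Suppose both hold and $y\in\omega^\circ$. Follow the branch that places $y$ in the forest. By \eqref{eq:pins}, at most $6b\ell/j_0=\ell/2$ of its first $\ell$ cuts are in pin rounds. The number of cuts in charge rounds that $y$ survives is at most
\[
\frac{Y_y+\log(2/w(y))}{\log(8/7)}\le0.4\,\ell .
\]
So $y$ is placed within the first $\ell$ cuts. By \eqref{eq:pins}, its depth is at most $4(j_0+3)\ell+24b\ell$. A union bound over $y$ gives, for some $K=K(p)$,
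\begin{equation}\label{eq:outer}
\Pr\big(\ex_K(G[\omega^\circ])>u\big)\le Ke^{-u/K}.
\end{equation}

\paragraph{The other components.}
These contain no wired vertex. For each random vertex $y$, delete the wired vertices and redraw the graph with $y$ on the outer face. By \eqref{eq:outer}, the component of $y$ has $\ex_K\le u+K\log(1/w(y))$, except with probability $Kw(y)e^{-u/K}$. If $y$ is the heaviest vertex of its component, this implies $\ex_{2K}\le u$ for that component. Summing over $y$ proves the proposition with constant $2K$. \qed

\subsection{Switching One Arm}

Both lemmas count vertices with two long disjoint open arms. We change the color of one arm, after which such a vertex is unique. Independently refine the closed vertices into two colors, so that each vertex is open, \emph{blue} or \emph{gray} with probabilities $p$, $p$ and $1-2p$.

Let $L,B,R$ be consecutive arcs of the circle, with $B$ ordered from $L$ to $R$. For each vertex $v$, fix a family $\mathcal L_v$ of paths from $v$ to $L$ and a family $\mathcal R_v$ of paths from $v$ to $R$. Consider the following four objects:
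\begin{enumerate}
\item a path in $\mathcal L_v$;
\item a free curve from $v$ to a point $x_1\in B$;
\item a path from $v$ to a point $x_2\in B$ with $x_1<x_2$;
\item a path in $\mathcal R_v$.
\end{enumerate}
Call $v$ a \emph{fork} if these exist with the three paths open and disjoint except at $v$. Call $v$ a \emph{switched fork} if $v$ is gray and these exist with paths 1 and 3 open and path 4 blue, apart from $v$ itself.

\begin{lemma}\label{lem:switch}
There is at most one switched fork, and $\E[\#\text{forks}]\le\rho\Pr(\text{a switched fork exists})$.
\end{lemma}

\begin{proof}
Suppose $v\ne v'$ are switched forks, with $x_1\le x_1'$. Objects 2 and 4 of $v$ form a curve from $x_1$ to $R$. Paths 1 and 3 of $v'$ form a curve from $L$ to $x_2'>x_1$. These two curves must meet, and the colors allow this only at $v'$, on the free curve of $v$. We may take that free curve to be simple. Follow it from $x_1$ to $v'$, and continue along the blue path of $v'$. This curve joins $x_1$ to $R$ and avoids $v$ and all open vertices. So it misses paths 1 and 3 of $v$, which join $L$ to $x_2>x_1$. This is impossible.

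Now fix $v$ and condition on the set of other gray vertices. The remaining vertices are open or blue with equal probability. If $v$ is a fork, then objects 1--3 and object 4 are certified by disjoint sets of these vertices. By \eqref{eq:reimer}, $\Pr(v\text{ is a fork})\le\rho\Pr(v\text{ is a switched fork})$. The factor $\rho$ accounts for the color of $v$. Sum over $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\pi$ be an open path from $L$ to $R$, and apply duality in the region between $\pi$ and $B$. The cell beside an edge of $\pi$ fails to meet $B$ exactly when an open path bypasses that edge on the side of $B$. So $\pi$ is the closest crossing if and only if all these cells meet $B$. Since $\pi$ lies in their closures, this also proves the last assertion.

Suppose two consecutive edges of $\pi$ meet at $v$ and border different cells. Draw a free curve from $v$ to $B$ in each cell. As the cells are different, an open path runs from $v$ to $B$ between these curves. So $v$ is a fork, where $\mathcal L_v$ and $\mathcal R_v$ contain all paths. Hence $|\mathcal F|\le1+\#\text{forks}$, and Lemma~\ref{lem:switch} applies.
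\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Edges with both ends on the circle play no role, so discard them. An open cycle around $o$ with an open path to the circle cannot coexist with the same structure formed by closed vertices. The latter is at least as likely, so $\Pr(r\ge1)\le1/2$.

Fix a point $x_0$ of the circle that is not the end of an edge, and order the circle starting from $x_0$. For every possible cell $F$ that meets the circle, fix a point $x(F)\ne x_0$ of $F$ on the circle. Call such a cell \emph{admissible} if $o$ can be joined to the circle avoiding $\overline F$. In that case no closed curve in $\overline F$ winds around $o$.

A \emph{gate} is a pair $(F,F')$ of admissible cells with $x(F)<x(F')$ for which there is a simple \emph{gate curve} separating $x_0$ from $o$. This curve must run from $x(F)$ through $F$, one common boundary vertex, and $F'$ to $x(F')$. Fix one such curve for each gate.

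An \emph{arch} of the gate is a simple curve from $x(F)$ to $x(F')$ that runs through $F$, then along a path $a,v_1,\dots,v_k,a'$ of the graph, and then through $F'$. We require the following.
\begin{itemize}
\item We have $a\in\overline F\setminus\overline{F'}$ and $a'\in\overline{F'}\setminus\overline F$, and no $v_i$ lies in $\overline F\cup\overline{F'}$.
\item The closed vertices among the $v_i$ form a nonempty interval. So they lie in a single cell $K\notin\{F,F'\}$.
\item The arch and the gate curve together form a closed curve $\zeta$ with odd winding number around $o$.
\end{itemize}

\emph{Step 1: at most six gates have an arch.} Let $(F,F')$ have an arch with cell $K$, and let $(E,E')$ be a gate with $K\notin\{E,E'\}$. We claim that $x(E)\le x(F)$.

Suppose not. Then $F\notin\{E,E'\}$, and $x(F)$ lies on the same side of the gate curve $\chi$ of $(E,E')$ as $x_0$. The closure of this side is a disc that does not contain $o$. The curve $\zeta$ can meet $\chi$ only at the middle vertex of $\chi$ or inside $F'$.

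If $F'\notin\{E,E'\}$, then $\zeta$ meets $\chi$ at most once. So it stays in that disc, contradicting its winding number. If $F'\in\{E,E'\}$, then all intersections lie on the portions of $\zeta$ and $\chi$ within $\overline{F'}$. Replace the stretch of $\zeta$ between the first and last intersection by the corresponding stretch of $\chi$. The winding number is unchanged, because $F'$ is admissible. The new curve stays in the disc, and we have the same contradiction. This proves the claim. Symmetrically, $x(E')\ge x(F')$.

Among the gates with an arch and a given second cell, take the one with least $x(F)$. By the claim, every other one has first cell $K$. So there are at most two of them. Likewise there are at most two with a given first cell. Finally take the gate with least $x(F)$ among all gates with an arch. Every gate with an arch has first cell $F$ or contains $K$. So there are at most $2+4$ of them.

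\emph{Step 2: all but three links are forks of a gate.} Let $C$ be the outermost cycle, with links $u_1,\dots,u_r$ in cyclic order, and suppose $r\ge4$. No open path outside $C$ joins two distinct vertices of $C$. So the paths from different links to the circle are disjoint. For the same reason, the arc of $C$ from $u_i$ to $u_{i+1}$ borders a single cell $F_i$ on the outside. This cell meets the circle between the ends of the paths from $u_i$ and $u_{i+1}$, and it is admissible.

The curves from $x(F_{i-1})$ through $u_i$ to $x(F_i)$ separate from $o$ arcs that cover the circle. One of these arcs contains $x_0$. After relabeling, $(F,F')=(F_1,F_r)$ is therefore a gate and $x(F_1)<\dots<x(F_r)$. Each $u_i$ with $3\le i\le r-1$ has disjoint open paths along $C$ to $u_2\in\overline F$ and to $u_r\in\overline{F'}$. It has a third disjoint open path to the circle, and a free curve to the earlier point $x(F_{i-1})$. The first two paths, extended through $F$ and $F'$ and closed by the gate curve, wind once around $o$.

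\emph{Step 3: switching.} Condition on a given pair $(F,F')$ being a gate. This fixes only the vertices in $\overline F\cup\overline{F'}$. Remove those vertices. Extend each edge from a remaining vertex to $\overline F\setminus\overline{F'}$ through $F$ to a tiny arc $L$ around $x(F)$. Do the same on the other side, with a tiny arc $R$ around $x(F')$. This can be done without crossings. Let $B$ be the arc between $L$ and $R$ that avoids $x_0$.

Fix a generic curve from $o$ to $x_0$. Classify the paths to $L$ and to $R$ by the parity of their number of crossings with it. Exactly two of the four pairs of parities give an odd winding number together with the gate curve. Apply Lemma~\ref{lem:switch} to each of these two pairs of families. A switched fork gives an arch. By Step 2, for one of the gates there are at least $r-3$ forks in total. Summing over the possible gates,
\[
\E(r-3)^+\le2\rho\,\E[\#\text{gates with an arch}]\le12\rho .\qedhere
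\]
\end{proof}

\section{Proof of Proposition~\ref{prop:perc}}\label{sec:minor}

We first extend Proposition~\ref{prop:plane} to surfaces. Faces need not be discs. Cells are defined as before.

\begin{lemma}\label{lem:surface}
For all $g\ge0$, $k\ge1$ and $p<1/2$ there is $K$ with the following property. Let $G$ be drawn on a closed surface of Euler genus $g$, with every wired vertex incident to one of $k$ \emph{special} faces. Then $\Pr(\ex_K(G[\omega])>u)\le Ke^{-u/K}$ for all weights $w$ and all $u\ge0$.
\end{lemma}

We use this lemma to prove the proposition and then return to it.

\begin{proof}[Proof of Proposition~\ref{prop:perc}]
\emph{One torso.} Consider $G_t$ with weights $w$ and with all vortex vertices open. Replace each vortex by a wired path $x_1\cdots x_m$ along the boundary of its disc. Move the weight of each other vortex vertex to some $x_i$ whose bag contains it. Lemma~\ref{lem:surface} applies to the resulting graph.

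In an elimination forest of its open subgraph, replace each $x_i$ by a chain on $B_i$. The indices of the bags containing a given vortex vertex form a subpath. So one copy of that vertex is an ancestor of all its other copies, and we keep only that copy. The result is an elimination forest of the open subgraph of $G_t$, and depths grow by a factor of at most $h$.

Put the apex vertices of $t$ and the adhesion set shared with its parent on top. All other vertices of the torso that are not ordinary lie in its vortices. So there is $K=K(h,p)$ such that the open part of each torso satisfies
\begin{equation}\label{eq:torso}
\Pr(\ex_K>u)\le Ke^{-u/K}
\end{equation}
for all weights. By monotonicity, after enlarging $K$, the same holds for every induced subgraph of a torso.

\emph{Assembly.} For a subtree $\mathcal S$ of the decomposition, let $V(\mathcal S)$ be the set of vertices all of whose bags belong to $\mathcal S$, and let $n(\mathcal S)=|V(\mathcal S)|$. Choose a node $t\in\mathcal S$ such that each component $\mathcal S_i$ of $\mathcal S-t$ has $n(\mathcal S_i)\le n(\mathcal S)/2$. Let $O_t$ be the part of $V(\mathcal S)$ in the bag of $t$. Let $A_i$ be the adhesion set between $t$ and $\mathcal S_i$. On $O_t$ use the weights
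\[
w(v)=\frac{1+\sum_{i:\,v\in A_i}n(\mathcal S_i)}{h\,n(\mathcal S)},
\]
which sum to at most $1$. Let $X_t$ be the excess of the torso restricted to $O_t\cap\omega$, and take a forest attaining it.

The set $A_i\cap O_t\cap\omega$ is a clique of the torso, so it lies on one branch of this forest. Hang a recursively constructed forest for $V(\mathcal S_i)\cap\omega$ below its deepest vertex, or alongside if the set is empty. This gives an elimination forest for $V(\mathcal S)\cap\omega$. It increases the depths in $V(\mathcal S_i)$ by at most $X_t+K\log(h\,n(\mathcal S)/n(\mathcal S_i))$.

Start with the whole decomposition. Each vertex is reached after at most $1+\log_2n$ levels of recursion, and the logarithms telescope. So its depth is at most $O_{h,p}(\log(2n))+\sum_tX_t$, where $t$ runs over the nodes chosen at these levels. The sets $O_t$ are deterministic and disjoint, so the $X_t$ are independent. By \eqref{eq:torso}, an exponential moment bound and a union bound over the $n$ vertices finish the proof.
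\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surface}]
We use lexicographic induction on $(g,k)$, for all $p<1/2$ at once. The case $(0,1)$ is Proposition~\ref{prop:plane}. The event $\ex_K\le K$ is decreasing, and one vertex changes the excess by at most $1$. By Lemma~\ref{lem:slack} it therefore suffices to show, for each $p\in[1/4,1/2)$, that
\begin{equation}\label{eq:quarter}
\Pr(\ex_K(G[\omega])\le K)\ge1/4\qquad\text{for some }K=K(g,k,p).
\end{equation}
We define certain curves called \emph{slits}. Apart from wired ends, a slit meets the drawing only in random vertices. It is \emph{clear} if all these vertices are closed.

\emph{Case $k\ge2$.} Assign each wired vertex to one incident special face. A slit is a curve as above that joins wired vertices assigned to different faces. Suppose a clear slit exists with probability less than $1/2$. A vertex is more likely to be closed than open. So with probability at least $1/2$, no open path joins wired vertices assigned to different faces. Each component of $G[\omega]$ then lies in one of the $k$ graphs obtained by keeping the wired vertices of only one face. The case $(g,1)$ and a union bound give \eqref{eq:quarter}. We may therefore assume that a clear slit exists with probability at least $1/2$.

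\emph{Case $k=1$ and $g>0$.} Fix curves in the special face from a base point to each wired vertex. Here a slit is a curve as above that represents a nonzero class in homology modulo $2$. It is either closed, or it has wired ends and is closed up by the fixed curves.

Again a clear slit exists with probability at least $1/2$. If the random vertices contain an open cycle of nonzero class with probability at least $1/2$, then the same is true for a cycle of closed vertices. Otherwise, with probability at least $1/2$, all open cycles of random vertices have class zero. By Poincar\'e duality, the complement of the graph of open random vertices then contains a closed curve of nonzero class. In both cases we obtain a closed curve of nonzero class that meets the drawing only in closed or wired vertices. Split it at the wired vertices, if there are any. The classes of the closed-up pieces sum to its class, so one piece is a clear slit.

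\emph{Simplifying along a slit.} In either case, let $F$ be a possible cell containing a slit, apart from its ends. Condition on $F$ being a cell. The vertices outside $\overline F$ remain independent. Delete the closed vertices in $F$ and the at most two wired ends of the slit. Regard the other vertices on the boundary of $F$ as wired.

If $k\ge2$, then $F$ and two special faces have merged into one face, so $k-1$ special faces suffice. If $k=1$, the face containing $F$ now contains a simple nonseparating closed curve. Cut along it and cap the holes. This lowers the Euler genus and leaves at most three special faces. By induction there is $K$ such that, given that $F$ is a cell, $\ex_K(G[\omega])>K$ has probability at most $1/28$. If some slit contains no random vertex, the same simplification applies without any conditioning, and \eqref{eq:quarter} follows.

\emph{Limiting the number of cells.} Otherwise list the sets of random vertices of all slits. Let $\mathcal A_m$ be the event that one of the first $m$ sets is entirely closed. Take the least $m$ with $\Pr(\mathcal A_m)\ge1/2$. By Harris's inequality,
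\[
\Pr(\mathcal A_m^c)\ge p\Pr(\mathcal A_{m-1}^c)\ge1/8 .
\]
Let $N$ be the number of cells that contain a slit belonging to one of the first $m$ sets. Different cells contain disjoint sets of closed vertices. The BK inequality gives $\Pr(N\ge i)\le(7/8)^i$, and so $\E N\le7$. Summing over the possible cells,
\[
\Pr\big(\mathcal A_m,\ \ex_K(G[\omega])>K\big)\le\E N/28\le1/4 .
\]
Since $\Pr(\mathcal A_m)\ge1/2$, this proves \eqref{eq:quarter}.
\end{proof}

\end{document}
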